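\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bewend}{\hspace*{2mm}\rule{3mm}{3mm}}

\begin{document}
\begin{center}
{\LARGE\sc On the uniform consistency of the spacings test for multivariate uniformity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} We study the maximal spacings test in $\RR^d$ against the class of all distributions whose discrepancy from the uniform law is at least $\rho_n$. For every convex reference set, the test is uniformly consistent if $\rho_n\log n-d\log\log n\to\infty$, and it cannot be so unless $\rho_n\log n\to\infty$. Both conditions are sharp: the first is necessary for cubes, and the second is sufficient for triangles and their products. These facts follow from matching bounds on the largest probability of an error of the second kind. We also obtain the asymptotic power against arbitrary densities that tend uniformly to one, and we prove a conjecture of Henze on local alternatives.

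\vspace*{3mm}
\noindent{\it Keywords.} Multivariate spacings; uniform consistency; separation rate; local alternatives; Poisson approximation\\
AMS classification: 62H15, 62G20, 60D05.
}

\section{Introduction and main results}

Consistency of a goodness-of-fit test says that each fixed alternative is eventually detected. It does not say which departures from the hypothesis are sure to be detected at a given sample size. We consider the latter question for the maximal spacings test, proposed in \cite{Weiss} for the unit interval and studied in \cite{BCPL} in higher dimensions.

Write $|\cdot|$ for Lebesgue measure. Fix a bounded Borel set $K\subset\RR^d$ with $|K|=1$ and $|\partial K|=0$, and a convex reference set $A$ with $|A|=1$. It is no restriction to take $A$ compact, with the origin in its interior. For i.i.d.\ points $X_1,\ldots,X_n$ with distribution $\mu$ on $K$, put
\[
V_n=\sup\{r^d:\ x+rA\subset K\setminus\{X_1,\ldots,X_n\}\textrm{ for some }x\}.
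\]
Janson \cite{Jan} showed that there is a constant $\beta$, depending only on $A$, such that for uniform $\mu$
\begin{equation}\label{janson}
\PP\big(nV_n-\log n-(d-1)\log\log n-\beta\le t\big)\to G(t)=\exp(-e^{-t}),\quad t\in\RR.
\end{equation}
The test of asymptotic level $\alpha\in(0,1)$ therefore rejects uniformity if $V_n>c_{n,\alpha}=\lambda_n/n$, where
\[
\lambda_n=\log n+(d-1)\log\log n+\beta+G^{-1}(1-\alpha).
\]

Henze \cite{Hen18} used a coupling to prove consistency against each density that is at most $1-\varepsilon$ on some ball. If $A$ is a ball, the strong law $nV_n/\log n\to1/\mathrm{ess\,inf}f$ of Penrose \cite[Proposition 4.9]{Pen} gives consistency against each fixed non-uniform density $f$. In \cite{ACF}, (\ref{janson}) is extended to H\"older densities, for a spacing that is rescaled by the density. All these results concern one fixed distribution. As to alternatives that vary with $n$, it is conjectured in \cite{Hen18} that the test has nontrivial power against densities $1+h/\log n$, as does the nearest neighbour test of \cite{Hen83}.

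Our aim is to bound the error probability simultaneously for all alternatives, including singular ones. We measure the distance from uniformity by the discrepancy
\[
D(\mu)=\sup\big\{\,\big|\mu(S)-|S\cap K|\big|:\ S\subset\RR^d\textrm{ closed and convex}\big\},
\]
which is positive for every non-uniform $\mu$. Write $\mu\ge a$ if $\mu(S)\ge a|S|$ for all Borel sets $S\subset K$, and let
\[
R_n(\rho,a)=\sup\{\PP_\mu(V_n\le c_{n,\alpha}):\ D(\mu)\ge\rho,\ \mu\ge a\}.
\]
The main case is $a=0$, in which the second condition is void.

The size of $R_n$ turns out to depend on the shape of $A$. Let $T\subset\RR^2$ be a triangle of area one, and suppose that
\begin{equation}\label{shape}
A\textrm{ is an affine image of }T^k\times B,\qquad 2k+j=d,\quad k,j\ge0,
\end{equation}
where $B\subset\RR^j$ is a convex body of volume one, absent if $j=0$. Every $A$ has this form with $k=0$ and $j=d$. Call $B$ a {\it tile} if $j=0$ or if its translates by some lattice tile $\RR^j$. Finally, put
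\[
H_n(\rho,a)=e^{\rho\lambda_n}\Big(a+\frac1{\lambda_n}\Big)^j .
\]

\begin{thm}\label{main}
Assume {\rm(\ref{shape})}, and let $|\{x:\mathrm{dist}(x,\partial K)\le t\}|=O(t)$ as $t\downarrow0$, as is the case for convex $K$. There are positive constants $\kappa,C,n_0$, depending only on $K$, $A$ and $\alpha$, such that for $n\ge n_0$ and $\rho,a\in[0,1/3]$
\begin{equation}\label{bounds}
\exp\big(-Ce^{\rho\lambda_n}\big)\le R_n(\rho,a)\le2\exp\big(-\kappa H_n(\rho,a)\big).
\end{equation}
If $B$ is a tile, then also
\begin{equation}\label{sharp}
R_n(\rho,a)\ge\exp\big(-CH_n(\rho,a)\big).
\end{equation}
The lower bounds remain true if only distributions with a density are admitted.
\end{thm}

Since $\lambda_n=\log n+O(\log\log n)$, we can read off when the test is uniformly consistent.

\begin{cor}\label{cor}
In the setting of Theorem \ref{main}, let $0\le\rho_n\le1/3$.
\begin{enumerate}
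\item[a)] If $\rho_n\log n-j\log\log n\to\infty$, then $R_n(\rho_n,0)\to0$. The converse holds if $B$ is a tile.
\item[b)] For every $A$ and each fixed $a\in(0,1/3]$, we have $R_n(\rho_n,a)\to0$ if and only if $\rho_n\log n\to\infty$.
\end{enumerate}
\end{cor}

In this sense the cube is a worst reference set in every dimension, and a product of triangles is a best one in every even dimension. In the plane, a square needs $\rho_n\log n-2\log\log n\to\infty$, whereas a triangle only needs $\rho_n\log n\to\infty$.

The second theorem deals with individual sequences of alternatives, and it does not use the boundary condition of Theorem \ref{main}. With $r_n=c_{n,\alpha}^{1/d}$ and $K_n=\{x:x+r_nA\subset\mathrm{int}\,K\}$, define
\[
I_n(\mu)=\int_{K_n}\exp\big(\lambda_n-n\mu(x+r_nA)\big)\dd x .
\]

\begin{thm}\label{power}
Let $A$ be any reference set.
\begin{enumerate}
\item[a)] Let $\mu$ be any non-uniform distribution on $K$, and let $m<1$ be the essential infimum over $K$ of the density of its absolutely continuous part. For each $\varepsilon>0$ and all large $n$, we have $\PP_\mu(V_n\le c_{n,\alpha})\le\exp(-n^{1-m-\varepsilon})$.
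\item[b)] Let $K$ be convex, and let the $\mu_n$ have densities that are bounded away from $0$ and $\infty$ on $K$, uniformly in $n$. Then $\PP_{\mu_n}(V_n>c_{n,\alpha})\to1$ if and only if $I_n(\mu_n)\to\infty$.
\item[c)] Let $\mu_n$ have a density $f_n$ with $\delta_n=\sup_K|f_n-1|\to0$. If $K$ is convex, or if $\delta_n=O(1/\log n)$, then
\[
\PP_{\mu_n}(V_n>c_{n,\alpha})=1-(1-\alpha)^{I_n(\mu_n)}+o(1).
\]
If $f_n=1+h/\log n$ with $h$ bounded, measurable and $\int_Kh=0$, then $I_n(\mu_n)\to\int_Ke^{-h(x)}\dd x$.
\end{enumerate}
\end{thm}

Part a) removes every assumption on the alternative from the theorem of \cite{Hen18}. By Jensen's inequality, $\int_Ke^{-h}>1$ unless $h=0$ almost everywhere. Hence part c) proves the conjecture mentioned above, even without continuity of $h$.

\section{Proof of Theorem \ref{main}}

Throughout, $n$ is large, and $C$ and $\kappa$ are positive constants that may change from line to line. We abbreviate $c=c_{n,\alpha}$, $\lambda=\lambda_n$ and $r=r_n$, and note that
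\begin{equation}\label{norm}
e^{\beta}\lambda^de^{-\lambda}/c\to-\log(1-\alpha).
\end{equation}
It is convenient to magnify the sample by the factor $1/r$. Put
\[
A_x=x+A,\qquad K^*=r^{-1}\mathrm{int}\,K,\qquad W=\{x:A_x\subset K^*\},
\]
\[
\nu(S)=n\mu(rS),\qquad F(x)=\nu(A_x).
\]
For uniform $\mu$, the measure $\nu$ has density $\lambda$ on $K^*$. Call $x$ {\it vacant} for a point configuration if $A_x$ contains none of its points. The test accepts exactly if no point of $W$ is vacant for the magnified sample. The vacant set is open, so questions of measurability reduce to countably many $x$.

Let $\eta$ be a Poisson process with intensity measure $\nu$, and let $\Pi(U)$ be the probability that no point of $U$ is vacant for $\eta$. Then
\begin{equation}\label{pois}
\PP_\mu(V_n\le c)\le2\Pi(W),\qquad|\PP_\mu(V_n\le c)-\Pi(W)|\le n^{-1/2}\sup_WF .
\end{equation}
Indeed, realize $\eta$ as a sample of Poisson size $N$ with mean $n$. Adding points preserves acceptance, and $\PP(N\ge n)\ge1/2$, which gives the first bound. For the second, $l$ additional points hit a given empty set $A_x$ with probability at most $lF(x)/n$, and $\BE|N-n|\le\sqrt n$.

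Increasing events of a Poisson process are positively correlated \cite[Theorem 20.4]{LP}. So if each $A_x$, $x\in W$, contains one of finitely many Borel sets $\Gamma_i$, then
\begin{equation}\label{harris}
\Pi(W)\ge\prod_i\big(1-e^{-\nu(\Gamma_i)}\big).
\end{equation}

We shall use two geometric facts. If $[-1,1]^d\subset bA$, convexity gives
\begin{equation}\label{nest}
y+(1-bs)A\subset A_x\subset y+(1+bs)A\quad\textrm{whenever }\|x-y\|_\infty\le s\le1/b.
\end{equation}
Moreover, for $v$ in any fixed bounded set,
\begin{equation}\label{diff}
|A\setminus(A+v)|\ge\kappa\|v\|,
\end{equation}
as one sees from the chords of $A$ parallel to $v$ that pass near the origin.

The upper bound rests on two propositions. The first is a second moment estimate in the spirit of the harmonic mean formula of Aldous \cite{Ald}. It is arranged so as to involve only the mass inside $A_x$.

\begin{prop}\label{second}
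Put $w(x)=\int_{[-1,1]^d}\exp(-\nu(A_x\setminus A_{x+v}))\dd v$. For each bounded Borel set $U$,
\[
\Pi(U)\le\exp\Big(-\kappa\int_U\frac{e^{-F(x)}}{w(x)}\dd x\Big),
\]
where $\kappa$ depends only on $A$.
\end{prop}

\noindent{\sc Proof.} For $z\in\ZZ^d$ let $U_z=U\cap(z+[0,1)^d)$ and
\[
Y_z=\int_{U_z}\frac{\one\{\eta(A_x)=0\}}{w(x)}\dd x,\qquad u(x,y)=\frac{\exp\big(-\frac12F(x)-\frac12\nu(A_x\setminus A_y)\big)}{w(x)}.
\]
Since $2\nu(A_x\cup A_y)=F(x)+F(y)+\nu(A_x\setminus A_y)+\nu(A_y\setminus A_x)$, we have
\[
\BE Y_z^2=\int_{U_z}\int_{U_z}u(x,y)u(y,x)\dd y\dd x\le\int_{U_z}\int_{U_z}u(x,y)^2\dd y\dd x\le\BE Y_z .
\]
The Cauchy--Schwarz inequality now gives $\PP(Y_z>0)\ge\BE Y_z$. Fix an integer $L>1+\mathrm{diam}\,A$. Within each residue class of $z$ modulo $L$ the $Y_z$ are independent, and one class carries at least the fraction $L^{-d}$ of $\sum_z\BE Y_z$. The assertion follows with $\kappa=L^{-d}$. \bewend

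\vspace*{3mm}
To make $w$ small, we must show that $\nu$ puts enough mass near the boundary of a typical $A_x$. For a cube this can fail even if $F$ is constant. The second proposition shows that, for a triangle, the mass near an edge can be approximately recovered from $F$. Let $b_1,b_2,b_3$ be the barycentric coordinates of $T$, and define the strips $T_{l,\delta}=\{y\in T:b_l(y)<\delta\}$.

\begin{prop}\label{triangle}
For $l\in\{1,2,3\}$ and all small $\delta>0$ there are a Borel function $\gamma$ on $\RR^2$ with $0\le\gamma\le C\delta^{-1}\one_{T_{l,\delta}}$ and a function $\theta\in L^1(\RR^2)$, vanishing for $\|y\|>1/\delta$, such that
\[
\|\theta\|_1\le\frac C\delta,\qquad\|\gamma-\one_T*\theta\|_1\le C\delta^{1/50},\qquad\Big|\int\theta-1\Big|\le C\delta^{1/50}.
\]
\end{prop}

\noindent{\sc Proof.} Take $l=1$ and $\varepsilon=\delta^{1/50}$, and write $\approx$ for equality up to $O(\varepsilon)$ in $L^1$. Let $\sigma_i$ be the uniform distribution on the edge $T\cap\{b_i=0\}$, and let $u_i$ be the corresponding edge vector. With a suitable sign of $u_3$, the divergence theorem gives the distributional identity
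\begin{equation}\label{edge}
\sigma_1-\sigma_2=\tfrac12\,\partial_{u_3}\one_T .
\end{equation}
Furthermore, $\sigma_1*\sigma_2$ is uniform on a parallelogram made up of a translate of $T$ and a translate of $-T$. For the Fourier transforms $\widehat\sigma(\xi)=\int e^{-\mathrm{i}\xi\cdot y}\sigma(\mathrm{d}y)$ this implies $|\widehat\sigma_1\widehat\sigma_2|\le|\widehat\one_T|$. Together with (\ref{edge}), we obtain
\begin{equation}\label{key}
|\widehat\sigma_i(\xi)|^2\le|\widehat\sigma_1\widehat\sigma_2|(\xi)+|\widehat\sigma_1-\widehat\sigma_2|(\xi)\le C(1+\|\xi\|)\,|\widehat\one_T(\xi)|,\quad i=1,2.
\end{equation}

Let $\phi$ be a smooth probability density with compact support in $\{v:0<b_1(v)-b_1(0)<1\}$. Put $\phi_\delta=\delta^{-2}\phi(\cdot/\delta)$ and $\gamma=(\sigma_1*\phi_\delta)\one_T$. Then $\gamma\le C\delta^{-1}\one_{T_{1,\delta}}$. Only points of the edge within $C\delta$ of its ends contribute mass outside $T$, so that $\gamma\approx\sigma_1*\phi_\delta$.

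We first remove the high frequencies. Let $\omega$ be a real random variable whose characteristic function is smooth and has compact support, and let $\pi_i$ be the law of $\varepsilon\omega u_i$. Since $\pi_i$ moves $\sigma_i$ along its own edge, $\sigma_i-\sigma_i*\pi_i$ has total variation $O(\varepsilon)$. Put $\psi=\pi_1*\pi_2$ and $\theta_1=\frac12\pi_1*\partial_{u_3}\phi_\delta$. By (\ref{edge}),
\begin{equation}\label{high}
\gamma\approx\sigma_1*\pi_1*\phi_\delta=\one_T*\theta_1+\sigma_2*\pi_1*\phi_\delta\approx\one_T*\theta_1+\sigma_2*\psi*\phi_\delta .
\end{equation}
The function $\widehat\psi$ vanishes for $\|\xi\|>C/\varepsilon$, and its derivatives of each order are bounded uniformly in $\varepsilon$.

Next we divide by $\widehat\one_T$ away from its zeros. This step is a quantitative form of the classical argument of Wiener and Ditkin, see \cite[Chapter 7]{Rud}. Let
\[
Z=\{\xi:\ u_1\cdot\xi\textrm{ and }u_2\cdot\xi\textrm{ belong to }2\pi\ZZ\setminus\{0\}\},
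\]
the set of common zeros of $\widehat\sigma_1$ and $\widehat\sigma_2$. Take a Schwartz function $\chi$ such that $\widehat\chi$ has compact support and equals one on the unit disc. Set $\zeta=\varepsilon^3$ and $\chi_z(y)=e^{\mathrm{i}z\cdot y}\zeta^2\chi(\zeta y)$. For $z\in Z$, the equation $\widehat\sigma_2(z)=0$ yields
\[
|\sigma_2*\chi_z(y)|\le\zeta^2\int|\chi(\zeta y-\zeta t)-\chi(\zeta y)|\,\sigma_2(\mathrm{d}t),
\]
whence $\|\sigma_2*\chi_z\|_1\le C\zeta$. As $\psi*\chi_z\ne0$ for only $O(\varepsilon^{-2})$ points $z\in Z$, it follows that $\sum_z\sigma_2*\psi*\chi_z\approx0$. Thus $\sigma_2*\psi\approx\one_T*\theta_2$, where
\[
\widehat\theta_2=\frac{\widehat\sigma_2\,\widehat\psi\,\big(1-\sum_{z\in Z}\widehat\chi_z\big)}{\widehat\one_T}.
\]
To see that $\theta_2$ is well defined and to bound it, let $\xi$ be in the support of the numerator. Then $\|\xi\|\le C/\varepsilon$ and $\mathrm{dist}(\xi,Z)\ge\varepsilon^3$. Hence, for $i=1$ or $i=2$, the number $t=u_i\cdot\xi$ has distance at least $\kappa\varepsilon^3$ from $2\pi\ZZ\setminus\{0\}$, and $|\widehat\sigma_i(\xi)|=|\sin(t/2)/(t/2)|\ge\kappa\varepsilon^4$. By (\ref{key}), $|\widehat\one_T(\xi)|\ge\kappa\varepsilon^9$. Since $\widehat\one_T$ has bounded derivatives, $\widehat\theta_2$ is smooth, and its derivatives up to order four are $O(\varepsilon^{-45})$. Its support has area $O(\varepsilon^{-2})$, so
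\[
|\theta_2(y)|\le C\varepsilon^{-47}(1+\|y\|)^{-4}\le C\delta^{-1}(1+\|y\|)^{-4}.
\]

Consequently $\theta_1+\theta_2*\phi_\delta$ has $L^1$-norm $O(1/\delta)$, and its restriction to $\{\|y\|>1/\delta\}$ has $L^1$-norm $O(\delta)$. (For $\theta_1$, apply Chebyshev's inequality to $\omega$.) Let $\theta$ be the real part of its restriction to $\{\|y\|\le1/\delta\}$. Then (\ref{high}) gives $\gamma\approx\one_T*\theta$, and integration gives $\int\theta=1+O(\varepsilon)$. \bewend

\vspace*{3mm}
\noindent{\sc Proof} of the upper bound in (\ref{bounds}). Volume-preserving affine maps change neither $V_n$ nor $D$, so we may assume $A=T^k\times B$, with the origin interior to each factor. We may also assume $\rho\lambda\ge2$, since otherwise $H_n\le e^2$ and the bound is trivial for small $\kappa$. Let $D(\mu)\ge\rho$ and $\mu\ge a$.

{\it Step 1: a region with too little mass.} There is a compact convex set $S$, contained in a fixed ball, such that $E=K\cap S$ or $E=K\setminus S$ satisfies $\mu(E)\le|E|-\rho+r$. For $t\le1$, the points within distance $t$ of $\partial E$ have volume at most $Ct$, uniformly in $S$. Put
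\[
E^*=r^{-1}\mathrm{int}\,E,\qquad U=\{x:A_x\subset E^*\}\subset W,\qquad p=c|U|.
\]
Then $|E|-Cr\le p\le1$, and therefore
\begin{equation}\label{mass}
\int_UF(x)\dd x\le\nu(E^*)\le n(p-\rho')\le\lambda|U|,\qquad\textrm{where }\rho'=\rho-Cr\ge1/\lambda.
\end{equation}
In particular, $p\ge1/\lambda$. Write $\langle\cdot\rangle$ for the average over $U$, and set
\[
\bar F=\langle F\rangle,\qquad s=\langle|F-\bar F|\rangle .
\]
By (\ref{mass}), $\bar F\le\lambda-\lambda\rho'/p$. The function $p\mapsto pe^{\lambda\rho'/p}$ decreases on $(0,1]$, so (\ref{norm}) gives
\begin{equation}\label{gain}
|U|e^{-\bar F}\ge c^{-1}e^{-\lambda}e^{\lambda\rho'}\ge\kappa\lambda^{-d}e^{\rho\lambda}.
\end{equation}
In view of (\ref{pois}) and Proposition \ref{second}, it suffices to prove
\begin{equation}\label{goal}
|U|\,\langle e^{-F}/w\rangle\ge\kappa H_n(\rho,a).
\end{equation}
If $\bar F<\lambda/4$, then $w\le2^d$ and Jensen's inequality show that the left side is at least $n^{3/4+o(1)}$, while $H_n\le n^{1/3+o(1)}$. We therefore assume $\lambda/4\le\bar F\le\lambda$.

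{\it Step 2: most strips carry enough mass.} For $1\le i\le k$, let $A^{i,l,\delta}$ be the subset of $A$ obtained by replacing the $i$th factor $T$ by $T_{l,\delta}$, and put
\[
S_i(x,\delta)=\min_{l}\nu(x+A^{i,l,\delta}).
\]
This is nondecreasing in $\delta$. Consider the scales $\delta_m=2^m/\lambda$ for $0\le m\le M=\lfloor\log_2\sqrt\lambda\rfloor$.

Fix $i$, $l$ and $\delta=\delta_m$, and take $\gamma,\theta$ from Proposition \ref{triangle}. For a function $g$ on $\RR^2$, let $\widetilde g$ be the tensor product of $g$, in the $i$th factor, with the indicators of the other factors of $A$. Put $F_g(x)=\int\widetilde g(z-x)\,\nu(\mathrm{d}z)$, so that $F=F_{\one_T}$. Regarding $v\in\RR^2$ as a vector in the $i$th factor, we have
\[
F_\gamma(x)-\bar F=\int\big(F(x+v)-\bar F\big)\theta(v)\dd v+\bar F\Big(\int\theta-1\Big)+F_{\gamma-\one_T*\theta}(x).
\]
Let $U'$ consist of the points of $U$ at distance more than $2\lambda$ from $\partial E^*$. Then $|U\setminus U'|\le C\lambda r/c\le|U|/\lambda$. Since $1/\delta\le\lambda$, for $x\in U'$ the first term involves only points $x+v\in U$, and the last term involves only the restriction of $\nu$ to $E^*$. Fubini's theorem and (\ref{mass}) thus yield
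\[
\frac1{|U|}\int_{U'}|F_\gamma(x)-\bar F|\dd x\le C\big(s/\delta+\lambda\delta^{1/50}\big).
\]

Call $m$ {\it good} at $x$ if $F_\gamma(x)\ge\lambda/8$ for all $i$ and $l$. In this case $S_i(x,\delta_m)\ge\kappa\lambda\delta_m$ for each $i$. By Markov's inequality, the points of $U'$ at which $m$ is not good have volume at most $C(s2^{-m}+\delta_m^{1/50})|U|$. Let $J(x)$ be the least element of $\{0,\ldots,M+1\}$ such that all $m$ with $J(x)\le m\le M$ are good at $x$. (If $k=0$, then $J=0$.) Summing two geometric series, we get
\[
\langle\one\{J>m\}\rangle\le\min(1,Cs2^{-m})+C\lambda^{-1/100},\qquad0\le m\le M.
\]
A further summation over $m$ gives
\begin{equation}\label{meanJ}
\langle J\rangle\le C\log(2+s).
\end{equation}

{\it Step 3: a bound on $w$.} Write $v\in[-1,1]^d$ as $(v_1,\ldots,v_k,v')$ according to the factors of $A$. The linear parts of $b_1,b_2,b_3$ sum to zero and have no common zero except the origin. Hence one of them is at least $\kappa\|v_i\|$ at $v_i$, and $T\setminus(T+v_i)$ contains one of the strips $T_{l,\kappa\|v_i\|}$. Using also (\ref{diff}) and $\mu\ge a$, we find for $x\in U$ that
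\[
(k+1)\,\nu(A_x\setminus A_{x+v})\ge\sum_{i=1}^kS_i(x,\kappa\|v_i\|)+\kappa a\lambda\|v'\|.
\]
If $J=J(x)\le M$, monotonicity gives $S_i(x,\delta)\ge\kappa\min(\lambda\delta,\sqrt\lambda)$ for all $\delta\ge\delta_J$. Therefore
\[
\int_{[-1,1]^2}\exp\Big(-\frac{S_i(x,\kappa\|v_i\|)}{k+1}\Big)\dd v_i\le C\big(\delta_J^2+\lambda^{-2}+e^{-\kappa\sqrt\lambda}\big)\le C\,16^J\lambda^{-2}.
\]
If $J=M+1$, the integral is still at most $C\,16^J\lambda^{-2}$, because then $16^J>\lambda^2$. With $C_0=k\log16$, it follows that
\[
w(x)\le C\,e^{C_0J(x)}\lambda^{-2k}(1+a\lambda)^{-j},\qquad x\in U.
\]

{\it Step 4: conclusion.} The last bound and (\ref{gain}) show that
\[
|U|\,\langle e^{-F}/w\rangle\ge\kappa H_n(\rho,a)\,\big\langle e^{\bar F-F-C_0J}\big\rangle .
\]
By Jensen's inequality, the average on the right is at least $e^{-C_0\langle J\rangle}$. Since $e^t\ge t^+$ and $\langle(\bar F-F)^+\rangle=s/2$, it is also at least $s/2-C_0\langle J\rangle$. By (\ref{meanJ}), the larger of these two numbers is bounded below by a positive constant, whatever the value of $s$. This proves (\ref{goal}). \bewend

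\vspace*{3mm}
\noindent{\sc Proof} of the lower bounds. We begin with (\ref{sharp}) for $j\ge1$. Again let $A=T^k\times B$, and write $x=(y,z)\in\RR^{2k}\times\RR^j$. Let $\Lambda$ be a lattice whose translates of $(1-1/\lambda)B$ tile $\RR^j$, and put
\[
q(z)=\lambda^j\sum_{t\in\Lambda}\one\{z\in t+B/\lambda\}.
\]
The integral of $q$ over each tile is one, so the assumption on $\partial K$ gives $\int_{K^*}q(z)\dd y\dd z\le(1+C/\lambda)n/\lambda$. If the constant $C_1$ is large enough, the measure on $K^*$ with density
\begin{equation}\label{worst}
a\lambda+\big((1-a-\rho)\lambda-C_1\big)q(z)
\end{equation}
has total mass at most $(1-\rho-1/\lambda)n$. Complete it to a measure $\nu$ of mass $n$ by spreading the rest uniformly over a ball in $K^*$ of volume at most $1/(c\lambda)$. The corresponding $\mu$ has a density and satisfies $\mu\ge a$, and this ball shows that $D(\mu)\ge\rho$.

Let $(y,z)\in W$. Choose $y_0$ nearest to $y$ in a cubic grid of mesh $1/(b\lambda)$, and $z_0$ nearest to $z$ in a cubic grid of mesh $1/(b(1+a\lambda))$. By the tiling property there is a point $t\in\Lambda$ in $z+(1-1/\lambda)B$, and then $t+B/\lambda\subset z+B$. By (\ref{nest}), applied to the factors, $A_{(y,z)}$ contains
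\[
\Gamma=\Big(y_0+\big(1-\tfrac1\lambda\big)T^k\Big)\times\Big(\big(z_0+\tfrac{a\lambda}{1+a\lambda}B\big)\cup\big(t+\tfrac1\lambda B\big)\Big).
\]
From (\ref{worst}) we get $\nu(\Gamma)\ge(1-\rho)\lambda-C$. Given $z_0$, there are boundedly many choices of $t$. So at most $Cc^{-1}\lambda^{2k}(1+a\lambda)^j$ different sets $\Gamma$ occur.

Now apply (\ref{harris}) to the Poisson process with intensity measure $(1-1/\lambda)\nu$, for which each $\Gamma$ still has mass at least $(1-\rho)\lambda-C$. By (\ref{norm}), this process leaves no vacant point in $W$ with probability at least $\exp(-CH_n)$. By Chernoff's bound, it has more than $n$ points with probability at most $\exp(-\kappa n/\lambda^2)$. Hence
\[
\PP_\mu(V_n\le c)\ge\exp(-CH_n)-\exp(-\kappa n/\lambda^2)\ge\exp(-2CH_n),
\]
where the last step uses $\lambda^{-d}\le H_n\le n^{1/3+o(1)}$.

For arbitrary $A$, repeat the argument with $q\equiv1$ and with the $O(c^{-1}\lambda^d)$ sets $\Gamma=x_0+(1-1/\lambda)A$, where $x_0$ is nearest to $x\in W$ in a grid of mesh $1/(b\lambda)$. This gives the lower bound in (\ref{bounds}), which coincides with (\ref{sharp}) if $j=0$. \bewend

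\section{Proof of Theorem \ref{power}}

By (\ref{norm}) and a change of variables,
\begin{equation}\label{In}
e^\beta\lambda^d\int_We^{-F(x)}\dd x=\big(-\log(1-\alpha)+o(1)\big)I_n(\mu).
\end{equation}
Part c) will follow from a Poisson approximation in which $\lambda$ is a free parameter. As in \cite{Hen18} and \cite{ACF}, a coupling reduces the problem to the uniform case.

\begin{prop}\label{approx}
Let $\lambda\to\infty$ and $s,\delta\to0$ in such a way that $s\lambda\to\infty$ and $s\lambda\delta\to0$. Let $\nu$ have a density on $\RR^d$ with values in $[(1-\delta)\lambda,(1+\delta)\lambda]$, and let $U$ be a finite union of cubes of the grid of mesh $s$. Then, uniformly in $\nu$ and $U$,
\[
\Pi(U)=\exp\Big(-e^\beta\lambda^d\int_Ue^{-F(x)}\dd x\Big)+o(1).
\]
\end{prop}

\noindent{\sc Proof.} For a grid cube $Q$, let $p_Q$ be the probability that $Q$ contains a vacant point, and let $p_{QQ'}$ be the probability that both $Q$ and $Q'$ do. Put $m_Q=\lambda^d\int_Qe^{-F}$ and $\Sigma=\sum_{Q\subset U}p_Q$. Write $Q'\sim Q$ if $Q+A$ meets $Q'+A$. The event attached to $Q$ is independent of the family of events attached to the cubes $Q'\not\sim Q$. So Theorem 1 of \cite{AGG} gives
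\[
|\Pi(U)-e^{-\Sigma}|\le\min(1,\Sigma^{-1})\sum_{Q\subset U}\Big(\sum_{Q'\sim Q}p_Qp_{Q'}+\sum_{Q'\sim Q,\,Q'\ne Q}p_{QQ'}\Big).
\]

Divide each $Q$ into $L^d$ congruent cubes $q$ with centres $x_q$, where $L=\lceil s\lambda\rceil$. If $q$ contains a vacant point, then $\Gamma_q=x_q+(1-b/\lambda)A$ is empty. By (\ref{nest}), $F$ varies by $O(s\lambda\delta)$ on $Q$, and $\nu(\Gamma_q)\ge F(x_q)-C$. Thus $e^{-\nu(\Gamma_q)}\le Cm_QL^{-d}$. It follows that $p_Q\le Cm_Q$ and $\sum_{Q'\sim Q}p_{Q'}\le C\lambda^de^{-\lambda/2}$.

If $q\subset Q$, $q'\subset Q'\sim Q$ and $x_{q'}-x_q=(s/L)z$ with $z\in\ZZ^d$, then by (\ref{diff}) both $\Gamma_q$ and $\Gamma_{q'}$ are empty with probability at most $Cm_QL^{-d}e^{-\kappa\|z\|}$. For given $z$, at most $d\|z\|L^{d-1}$ cubes $q\subset Q$ have $q'\not\subset Q$. Hence the sum of the $p_{QQ'}$ over $Q'$ is at most $Cm_Q/L$. Altogether,
\begin{equation}\label{stein}
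|\Pi(U)-e^{-\Sigma}|\le o(1)\,\min(1,\Sigma^{-1})\sum_{Q\subset U}m_Q .
\end{equation}
It therefore suffices to show that $p_Q/m_Q\to e^\beta$, uniformly in $Q$ and $\nu$.

First let $\delta=0$, so that $p_Q/m_Q$ does not depend on $Q$. Put $N=\lceil e^{\lambda-\beta}\lambda^{1-d}\rceil$. Then
\[
\lambda=\log N+(d-1)\log\log N+\beta+o(1).
\]
Let $W'$ be the set of $x$ for which $A_x$ lies in a given open cube of volume $N/\lambda$. By (\ref{janson}) for the unit cube and the second bound in (\ref{pois}), both with sample size $N$, we have $\Pi(W')\to G(0)=e^{-1}$. The box $W'$ lies between two unions of grid cubes of volume $(1+o(1))N/\lambda$, and for each of them $\sum m_Q\to e^{-\beta}$. So (\ref{stein}) gives $\Pi(W')=\exp(-e^{-\beta}p_Q/m_Q)+o(1)$, whence $p_Q/m_Q\to e^\beta$.

In general, write $\eta=\eta_0+\eta_1$ with independent Poisson processes, where $\eta_0$ has constant intensity $(1-\delta)\lambda$. The intensity measure $\nu_1$ of $\eta_1$ has density at most $2\delta\lambda$. Fix $x\in Q$, and put $A^\pm=x+(1\pm bs)A$. Let $E_0$ be the event that $Q$ contains a point vacant for $\eta_0$. By (\ref{nest}),
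\[
\PP(E_0)\,e^{-\nu_1(A^+)}\le p_Q\le\PP(E_0)\,e^{-\nu_1(A^-)}.
\]
Here $\nu_1(A^\pm)=\nu_1(A_x)+O(s\lambda\delta)$, and $\PP(E_0)=(1+o(1))e^\beta(s\lambda)^de^{-(1-\delta)\lambda}$ by the homogeneous case. Thus $p_Q=(1+o(1))e^\beta(s\lambda)^de^{-F(x)}$, uniformly in $x\in Q$. Averaging over $Q$ completes the proof. \bewend

\vspace*{3mm}
\noindent{\sc Proof} of Theorem \ref{power}. If $\mu\ge a$, then (\ref{diff}) gives $w\le C(1+a\lambda)^{-d}$ on $W$. So Proposition \ref{second}, (\ref{pois}) and (\ref{In}) yield
\begin{equation}\label{suff}
\PP_\mu(V_n\le c)\le2\exp\big(-\kappa(a+1/\lambda)^dI_n(\mu)\big).
\end{equation}

a) By Lebesgue's differentiation theorem, $\mu(x+rA)/c$ converges almost everywhere to the density of the absolutely continuous part of $\mu$. Also, each interior point of $K$ eventually belongs to $K_n$. By Fatou's lemma, the volume of $\{x\in K_n:\mu(x+rA)\le(m+\varepsilon/2)c\}$ stays bounded away from zero. Hence $I_n(\mu)\ge\kappa e^{(1-m-\varepsilon/2)\lambda}$, and (\ref{suff}) with $a=0$ proves the assertion.

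For the other parts, extend the density of $\mu_n$ by the value one outside $K$. This extends $\nu$ without changing $\Pi(W)$. Given a mesh $s$, let $U^-$ be the union of the grid cubes contained in $W$, and $U^+$ the union of those that meet $W$. If $K$ is convex, then $W$ is convex, with inradius and diameter of order $1/r$. Dilating $W$ about the centre of an inscribed ball by the factors $1\pm Csr$ gives sets $W^\pm$ with
\begin{equation}\label{sand}
W^-\subset U^-\subset W\subset U^+\subset W^+,
\end{equation}
and these dilations move each point of $W$ by $O(s)$.

b) Sufficiency follows from (\ref{suff}). For necessity take $s=1/\lambda$. Since the densities are bounded above, displacements of order $s$ change $F$ by $O(1)$. With the sets $\Gamma_q=x_q+(1-b/\lambda)A$ attached to the grid cubes $q\subset U^+$, (\ref{sand}) and (\ref{In}) give
\[
\sum_qe^{-\nu(\Gamma_q)}\le C\lambda^d\int_{W^+}e^{-F}\le C\lambda^d\int_We^{-F}\le CI_n(\mu_n).
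\]
Since the densities are bounded below, each summand is at most $1/2$. By (\ref{harris}) and (\ref{pois}), $\PP_{\mu_n}(V_n\le c)\ge\exp(-CI_n(\mu_n))-o(1)$, as required.

c) Put $\delta=\delta_n$, and choose $s$ as in Proposition \ref{approx}. We have $\Pi(U^+)\le\Pi(W)\le\Pi(U^-)$. In view of that proposition, (\ref{pois}) and (\ref{In}), it is enough to check that
\begin{equation}\label{layer}
\lambda^d\int_{U^+\setminus U^-}e^{-F}=o\big(1+I_n(\mu_n)\big).
\end{equation}
Displacements of order $s$ now change $F$ by $O(s\lambda\delta)=o(1)$. If $K$ is convex, this gives $\int_{W^\pm}e^{-F}=(1+o(1))\int_We^{-F}$, and (\ref{layer}) follows from (\ref{sand}). If $\delta_n=O(1/\log n)$, then $F=\lambda+O(1)$. The set $U^+\setminus U^-$ lies within bounded distance of $\partial K^*$, so its volume is $o(1/c)$ because $|\partial K|=0$. In this case (\ref{layer}) follows from (\ref{norm}).

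Finally, for $f_n=1+h/\log n$,
\[
I_n(\mu_n)=\int_{K_n}\exp\Big(-\frac\lambda{\log n}\cdot\frac1c\int_{x+rA}h(y)\dd y\Big)\dd x\to\int_Ke^{-h(x)}\dd x
\]
by Lebesgue's differentiation theorem and dominated convergence. \bewend

\section{Concluding remarks}
\begin{enumerate}
\item[1)] If $A$ is a cube and $\rho_n\log n-d\log\log n\to-\infty$, then (\ref{sharp}) gives $R_n(\rho_n,0)\to1$. The smallest power then tends to zero, so the test is asymptotically biased. For $d=1$ this applies to the test of \cite{Weiss}.
\item[2)] If $A$ is a ball, Corollary \ref{cor} b) gives the exact condition for alternatives that are bounded below, and Theorem \ref{power} applies in full. For $a=0$ and $d\ge2$, however, we only know that the threshold for a ball lies between the two conditions stated in the abstract. In odd dimensions $d\ge3$, the set $T^k\times[0,1]$ reduces the coefficient of $\log\log n$ from $d$ to one. We do not know whether some other reference set removes this term.
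\item[3)] The logarithmic rates describe the spacings test and not the testing problem. For fixed $h\ne0$, counting the observations in $\{h>0\}$ already detects densities $1+\varepsilon_nh$ with $\sqrt n\,\varepsilon_n\to\infty$.
\item[4)] The argument of \cite{Hen18} also covers geodesic balls on compact manifolds. The proofs above use translations and lattices, and we have not tried to extend them to that setting.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ACF} Aaron, C., Cholaquidis, A., Fraiman, R. (2017). A generalization of the maximal-spacings in several dimensions and a convexity test. {\it Extremes} 20, 605--634.
\bibitem{Ald} Aldous, D. (1989). The harmonic mean formula for probabilities of unions: applications to sparse random graphs. {\it Discrete Math.} 76, 167--176.
\bibitem{AGG} Arratia, R., Goldstein, L., Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. {\it Ann. Probab.} 17, 9--25.
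\bibitem{BCPL} Berrendero, J.R., Cuevas, A., Pateiro-L\'opez, B. (2012). A multivariate uniformity test for the case of unknown support. {\it Stat. Comput.} 22, 259--271.
\bibitem{Hen83} Henze, N. (1983). Ein asymptotischer Satz \"uber den maximalen Minimalabstand von unabh\"angigen Zufallsvektoren mit Anwendung auf einen Anpassungstest im $\RR^p$ und auf der Kugel. {\it Metrika} 30, 245--259.
\bibitem{Hen18} Henze, N. (2017). On the consistency of the spacings test for multivariate uniformity. arXiv:1708.09211.
\bibitem{Jan} Janson, S. (1987). Maximal spacings in several dimensions. {\it Ann. Probab.} 15, 274--280.
\bibitem{LP} Last, G., Penrose, M. (2018). {\it Lectures on the Poisson Process.} Cambridge University Press.
\bibitem{Pen} Penrose, M.D. (2023). Random Euclidean coverage from within. {\it Probab. Theory Related Fields} 185, 747--814. Numbering as in arXiv:2101.06306.
\bibitem{Rud} Rudin, W. (1962). {\it Fourier Analysis on Groups.} Interscience, New York.
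\bibitem{Weiss} Weiss, L. (1960). A test of fit based on the largest sample spacing. {\it J. Soc. Indust. Appl. Math.} 8, 295--299.
\end{thebibliography}

\end{document}
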